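# Homogeneous Statistical Manifolds on Finite Sample Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The full exponential families on a finite sample space whose Fisher information metric is locally homogeneous are classified, in every dimension and for arbitrary real sufficient statistics and base weights. They are the independent products of repeated draws from *joins*. A join is a multinomial in which each outcome may be refined by its own one-parameter family. In dimension at least two, the families of constant curvature are the products of one-parameter families, which are flat, and the families of $N$ draws from a join, which have curvature $1/(4N)$. These are also exactly the families for which the leading term of the heat kernel parametrix is a function of geodesic distance. The proof continues the metric to complex parameters and shows that, at suitable zeros of the partition function, every such exponential family degenerates to a product of round spheres.

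**Keywords:** Information geometry, exponential families, heat kernel, constant curvature, partition function zeros.

## 1 Introduction

The Fisher information makes a statistical family into a Riemannian manifold (Kass and Vos, 1997, Amari and Nagaoka, 2000). Much of what can be computed in this geometry comes from two examples: the multinomial family is a piece of a sphere, and the spherical normal family is a hyperbolic space.

Lafferty and Lebanon (2004) proposed the heat kernel of the Fisher metric as a kernel for learning, particularly from discrete data. They worked out these two examples, observed that explicit formulas are scarce, and suggested exploring other families. Both of their computations rely on symmetry. The geometry is the same at every point, and the parametrix is a function of distance alone. This raises the question of which other discrete models have these properties.

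We answer this question for all full exponential families on finite sample spaces, that is, for all log-linear models. The multinomial is not the only spherical model, because each of its outcomes can be replaced by an arbitrary one-parameter family without changing the curvature. We call the result a *join*. Our main theorem says that joins, repeated sampling and independent products generate every locally homogeneous example. In particular, no such model is hyperbolic, and a constant positive curvature must equal $1/(4N)$ for an integer $N$. In that case the sufficient statistic is distributed as a sum of $N$ independent draws from a join. When the features are binary, only products of multinomials remain.

Constant curvature is a flexible local condition on a log-partition function, so a global argument is needed. Ours uses the complex zeros of the partition function, an object familiar from Yang and Lee (1952). Along a suitable zero hypersurface of multiplicity $m$, the metric splits off a space of curvature $1/(4m)$. Any curvature invariant that is constant for real parameters can be evaluated there. This leads to factorizations of the partition function, and the factors are identified by letting the parameters tend to infinity.

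The closest classification results that we know concern *Hessian* curvature, whose constancy is a stronger requirement than constancy of the Riemannian curvature (Shima, 2007). Molitor (2019) and Tojo and Yoshino (2026) treat one-parameter families, and Figueirêdo and Molitor (2023) treat toric dually flat manifolds. Cortés Oyarce and Petrache (2026) study the Riemannian sectional curvature of Gaussian models, exponential families and mixtures. For Hessians of homogeneous polynomials, Totaro (2004) obtained constant curvature from sums of forms in at most two variables, and asked how nearly these examples exhaust the possibilities. Joins are the exponential analogue of his construction. We also borrow canonical coordinates from the theory of Frobenius manifolds (Dubrovin, 1996).

Section 2 collects the background, and Section 3 describes joins and states the classification. Section 4 analyzes the complex zeros, and Section 5 classifies the flat metrics to which that analysis leads. Section 6 completes the proofs, and Section 7 discusses their scope.

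## 2 Hessian Geometry and the Parametrix

### 2.1 Basic Definitions

An *exponential sum* is a function

$$Z(\theta)=\sum_{a\in A}c_a e^{a\cdot\theta},$$

with a finite set of frequencies $A\subset\mathbb R^d$ and nonzero complex coefficients. It is *spanning* if $A$ affinely spans $\mathbb R^d$. A *finite family* is given by a spanning sum with positive coefficients, through $p(a\mid\theta)=c_ae^{a\cdot\theta}/Z(\theta)$ for $\theta\in\mathbb R^d$. Its Fisher metric is the Hessian $g=\partial^2\psi$ of $\psi=\log Z$.

Every full, minimally represented exponential family on a finite sample space takes this form on passing to the sufficient statistic, which does not change $g$. We identify families related by an invertible affine transformation of $A$. The *product* of two families has partition function $Z_1(\theta^{(1)})Z_2(\theta^{(2)})$.

Any function $f$ with invertible Hessian $g=\partial^2f$ defines a commutative product on tangent vectors by

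$$g(X\circ Y,W)=\partial^3f(X,Y,W).$$

The operator $C_X=X\circ{}$ equals $g^{-1}\partial_Xg$ and is self-adjoint. For constant vector fields, the Levi-Civita connection and its curvature are (Shima, 2007)

$$\nabla_X=\partial_X+\tfrac12C_X,\qquad R(X,Y)=-\tfrac14[C_X,C_Y]=\tfrac14(\partial_XC_Y-\partial_YC_X).\tag{1}$$

We call $f$ *flat* if $R=0$. By (1), this is equivalent to associativity of $\circ$, and also to symmetry of $\partial_W(X\circ Y)$ in its three arguments.

These formulas remain valid for holomorphic $f$, with $g$ complex bilinear. In particular, an identity for the curvature of a finite family continues analytically to the connected open subset of $\mathbb C^d$ where $Z\neq0$ and $\det g\neq0$.

If $F(\theta_0,\theta)=e^{\theta_0}P(\theta)$ and $r=2\sqrt F$, then

$$\partial^2F=dr^2+\frac{r^2}{4}\,\partial^2\log P.\tag{2}$$

This is a cone metric. It is always flat when $d\le1$. When $d\geq2$, it is flat exactly if $\partial^2\log P$ has constant curvature $1/4$.

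### 2.2 The Parametrix

For nearby points at geodesic distance $r$, the leading term in the short time expansion of the heat kernel is

$$(4\pi t)^{-d/2}e^{-r^2/4t}\,u_0(\theta,\theta'),$$

where $u_0^{-2}$ is the volume density in normal coordinates. We call the parametrix *radial* if $u_0$ is a function of $r$ alone near the diagonal. This holds under constant curvature.

Let $J_v=R(\cdot,v)v$ be the Jacobi operator. If the parametrix is radial, then the terms of order two and four in the volume density give constants $k_1,k_2$ such that (Besse, 1978, Chapter 6)

$$\operatorname{tr}J_v=k_1\,g(v,v),\qquad \operatorname{tr}J_v^2=k_2\,g(v,v)^2.\tag{3}$$

### 2.3 Least Squares and Greedy Bases

Suppose finitely many vectors $a$ span $\mathbb R^n$ and carry complex weights $\omega_a$ and data $y_a$. For each basis $T$ chosen from them, let $W_T$ solve $a\cdot W=y_a$ for $a\in T$. Jacobi's formula (see Ben-Tal and Teboulle, 1990) gives the solution of $\sum_a\omega_a(a\cdot W-y_a)a=0$ as

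$$W=\sum_T\pi_TW_T,\qquad \pi_T=\frac{\det(T)^2\prod_{a\in T}\omega_a}{\sum_{T'}\det(T')^2\prod_{a\in T'}\omega_a}.\tag{4}$$

The denominator equals $\det\sum_a\omega_aaa^\top$. Affine fits are obtained by using the vectors $(1,a)$.

Now assign a real height to each vector. All bases of maximal total height have the same number of elements at each height. If the heights are distinct, there is exactly one such *maximal* basis, and it is found greedily. Its $j$th highest element is at least as high as that of any other basis (Gale, 1968).

As a first application, $\det\partial^2\log Z$ is not identically zero for any spanning sum. Up to the factor $Z^{-(d+1)}$, it is the denominator in (4) for the vectors $(1,a)$ and weights $c_ae^{a\cdot\theta}$. That denominator has a unique highest term in a generic direction.

## 3 Homogeneous Statistical Manifolds

### 3.1 Geometry of Joins

We call $A\subset\mathbb R^d$ a *join* if it spans affinely and can be partitioned into blocks $A_0,\dots,A_k$, each of affine dimension zero or one, with

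$$\sum_i(\dim A_i+1)=d+1.$$

Its convex hull is then a simplex, and all its points lie on edges. A finite family is a join if its frequency set is. Such a family selects a block with freely varying probabilities $p_i$, and then draws from a family on that block which has at most one parameter, not shared with other blocks. A *repeated join* has $Z=P^N$, where $P$ is a join with positive coefficients and $N\geq1$ is an integer.

Every multinomial is a repeated join, and so is every one-parameter finite family. Another example is $P=1+e^{\theta_1}(1+e^{\theta_2})^n$, which produces either the symbol "absent" or a binomial count.

Let $\sigma_i$ be Fisher arclength within block $i$, with $\sigma_i=0$ for a singleton. The metric of a repeated join is

$$g=N\sum_i\left(\frac{dp_i^2}{p_i}+p_i\,d\sigma_i^2\right).$$

The coordinates $2\sqrt{Np_i}\,e^{\sqrt{-1}\sigma_i/2}$ therefore give a local isometry into the $d$-sphere of radius $\varrho=2\sqrt N$. If $|\sigma_i-\sigma_i'|<2\pi$ for every $i$, the great circle arc between two image points lifts to the family, so their distance is

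$$r=2\sqrt N\arccos\left(\sum_i\sqrt{p_ip_i'}\,\cos\frac{\sigma_i-\sigma_i'}{2}\right).$$

The parametrix has $u_0=\big(\sin(r/\varrho)/(r/\varrho)\big)^{-(d-1)/2}$. Thus the multinomial parametrix extends to every repeated join.

### 3.2 The Classification

A metric is *locally homogeneous* if any point can be carried to any other by a local isometry. It is *locally symmetric* if $\nabla R=0$.

**Theorem 1** *For a finite family, the following are equivalent.*

1. *The Fisher metric is locally homogeneous.*
2. *The function $|\nabla R|$ is constant.*
3. *The Fisher metric is locally symmetric.*
4. *The family is a product of repeated joins.*

**Theorem 2** *For a finite family of dimension $d\geq2$, the following are equivalent.*

1. *The parametrix is radial.*
2. *The Fisher metric has constant sectional curvature $\kappa$.*
3. *The family is a product of one-parameter families, or is a repeated join $P^N$.*

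*In the two cases of the last statement, $\kappa=0$ and $\kappa=1/(4N)$, respectively.*

A repeated join has three collinear frequencies unless $N=1$ and every block has at most two points. This gives the following special case.

**Corollary 3** *Suppose no three frequencies of a finite family are collinear, as holds when all features are binary. Then the family is locally homogeneous if and only if it is a product of single-trial multinomials.*

For example, the Ising chain on three spins, with free fields and couplings, has five parameters and eight frequencies. A five-dimensional product of simplices has either six or at least ten vertices, so this model is not locally homogeneous.

## 4 Curvature at the Zeros of the Partition Function

Until Proposition 8, $Z$ is any spanning exponential sum. A *component* is an irreducible component $H$ of its zero set in $\mathbb C^d$. Components exist because, by Hadamard's factorization theorem, an exponential sum with at least two terms has a zero. We write $V(H)$ for the space of vectors $v$ with $H+\mathbb Cv=H$.

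### 4.1 The Zero Hypersurfaces

For a partition $\Pi$ of $A$, let $V_\Pi$ be the space of $v\in\mathbb C^d$ for which $a\cdot v$ is constant on each block. There are finitely many such spaces, and each is spanned by real vectors. For a real or complex subspace $U$, let $\Pi(U)$ group together the frequencies that agree on $U$, so that $U\subset V_{\Pi(U)}$. Linear independence of exponentials gives the following fact.

$(*)$ *If a sum with frequencies in $A$ vanishes on an open piece of $q+U$, then its partial sum over each block of $\Pi(U)$ vanishes at $q$. Hence it vanishes on $q+V_{\Pi(U)}$.*

**Lemma 4** *Each $V(H)$ is one of the spaces $V_\Pi$. At a generic point of $H$, it is the null space of the second fundamental form.*

**Proof** Work at smooth points $q\in H$ of the zero set where the second fundamental form has maximal rank, and let $U(q)$ be its null space. The fibers of the Gauss map are open pieces of affine subspaces (Griffiths and Harris, 1979), so $Z$ vanishes on $q+U(q)$.

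For some partition $\Pi$, the points with $\Pi(U(q))=\Pi$ lie in no proper analytic subset of $H$. By $(*)$, the block sums of $\Pi$ vanish on all of $H$, so $H$ is invariant under $V_\Pi$. At those points, $V_\Pi\subset V(H)\subset U(q)\subset V_\Pi$. Since $\dim U(q)$ is constant, the claim follows. ■

Choose real linear coordinates $\theta=(\theta',s)$ in which $V(H)$ is the space of $s$ directions, and write

$$Z=\sum_c f_c(\theta')e^{c\cdot s}.$$

Near a generic point, write $\theta'=(\theta_1,x)$, so that $H$ has equation $t:=\theta_1-\gamma(x)=0$. The Hessian $\gamma''$ is invertible by Lemma 4. We have $f_c=t^{m_c}\tilde f_c$ with $\tilde f_c$ nonvanishing, and $m=\min_cm_c$ is the multiplicity of $H$. At a fixed generic $x_0$, define the *fiber sum*

$$Q(s)=\sum_{c\,:\,m_c=m}\tilde f_c(\gamma(x_0),x_0)\,e^{c\cdot s}.$$

Where $Q\ne0$, the function $\varphi=\psi-m\log t$ is locally holomorphic, and

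$$g=-m\left(\frac{dt^2}{t^2}+\frac{\gamma''(dx,dx)}{t}\right)+\partial^2\varphi.\tag{5}$$

**Lemma 5** *If $\dim V(H)$ is least among all components, then the fiber sum is spanning.*

**Proof** Otherwise there is a real nonzero $v\in V(H)$ such that $c\cdot v$ is the same for all $c$ with $m_c=m$. On $H$, the function $Z/t^m$ is then a single exponential along each line parallel to $v$. So for a small neighborhood $\mathcal O$ of a generic $p\in H$, no other component meets $(H\cap\mathcal O)+\mathbb Cv$.

A constant vector that is everywhere tangent to $H$ belongs to $V(H)$. We may therefore also assume that each $V_\Pi\not\subset V(H)$ contains a vector transverse to $H$ at $p$.

Take a generic $q\in\mathbb C^d$ close to $p$. Since $Z$ is spanning, $z\mapsto Z(q+zv)$ has at least two terms. Thus some $q+zv$ lies on a component $H'$, and $v\notin V(H')$. Minimality gives $V(H')\not\subset V(H)$. By transversality, there is a small $u\in V(H')$ with $q+u\in H\cap\mathcal O$. Then $q+u+zv$ lies on both $H'$ and $(H\cap\mathcal O)+\mathbb Cv$, a contradiction. ■

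### 4.2 Degeneration to Spheres

Take $H$ as in Lemma 5, and substitute $t=\delta^2e^\rho$ and $x=x_0+\delta\xi$ in (5). As $\delta\to0$, the metric converges locally uniformly in $(\rho,\xi,s)$ to

$$-m\left(d\rho^2+e^{-\rho}\gamma''(x_0)(d\xi,d\xi)\right)+\partial_s^2\log Q.\tag{6}$$

All the metrics are holomorphic, so their derivatives converge too. The limit is generically nondegenerate by Lemma 5.

The metric in parentheses is a complexified hyperbolic metric of curvature $-1/4$. Thus (6) is the product of a space of dimension $d-\dim V(H)$ and constant curvature $1/(4m)$ with the metric of the fiber sum. A factor of dimension one is, of course, flat. Applying the same argument to $Q$, inducting on dimension and taking a diagonal sequence proves the following.

**Theorem 6** *For every spanning exponential sum there are positive integers $d_j,m_j$ with $\sum_jd_j=d$, and a sequence of points of $\mathbb C^d$ with $g$-orthonormal frames, along which $\nabla R$ tends to zero and $R$ tends to the curvature tensor of a product of round spheres of dimensions $d_j$ and radii $2\sqrt{m_j}$.*

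We call this product a *model* of the family. An $O(d)$-invariant polynomial in the components of $R$ and $\nabla R$ is also $O(d,\mathbb C)$-invariant. If it is constant on a finite family, it must therefore take the same value on the model. For instance, a constant scalar curvature equals $\sum_jd_j(d_j-1)/(4m_j)$, and so is rational and nonnegative.

### 4.3 Factorization under Constant Curvature

Components that do not satisfy the hypothesis of Lemma 5 require a separate computation.

**Lemma 7** *If $g$ has constant curvature $\kappa\in\mathbb R$ and some component has $n=\dim V(H)>0$, then $\kappa\le0$.*

**Proof** Work near a generic point of $H$. Call a one-form in $\theta'$ *logarithmic* if it is a combination of $dt/t$ and $dx$ with holomorphic coefficients. Define

$$G=\partial_s^2\psi,\qquad B=G^{-1}\partial_s\partial_{\theta'}\psi,\qquad S=\partial_{\theta'}^2\psi-B^\top GB.$$

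Both $G$ and $GB$ are holomorphic.

We first show that the rows of $B$ are logarithmic. The matrix $B$ is the slope of the affine least squares fit to the logarithmic forms $d\log f_c$, with weights $f_ce^{c\cdot s}$. Among the bases in (4) whose weights vanish to the least order in $t$, one is uniquely highest in a generic direction $w$. This follows by using the heights $-m_c+\epsilon\,c\cdot w$ for small $\epsilon$. So the lowest order terms in the denominator do not cancel, and every $\pi_T$ is holomorphic at a generic point of $H$.

By (5), in the frame dual to $(dt/t,dx)$,

$$S=\begin{pmatrix}-m+O(t)&O(t)\\ O(t)&t^{-1}(-m\gamma''+O(t))\end{pmatrix}.$$

Thus $S^{-1}$ pairs logarithmic forms holomorphically. By block elimination, the $ss$ block of $g^{-1}\partial_1g$ is

$$G^{-1}\partial_1G-BS^{-1}\left(\partial_1(B^\top G)-B^\top\partial_1G\right).$$

The second term is holomorphic. The trace of this block is therefore $k/t$ plus a holomorphic function, where $k\ge0$ is the order of $\det G$ along $H$.

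Apply (1) to $R(\partial_{s_i},\partial_1)\partial_1$, take the $s_i$ component, and sum over $i$. Since $g_{11}=-m/t^2+O(1)$, comparison of the coefficients of $t^{-2}$ at fixed generic $x$ gives

$$\operatorname{div}Y(s)+k=-4\kappa mn.\tag{7}$$

Here $Y$ is the coefficient of $t^{-2}$ in the $s$ part of $\partial_1\circ\partial_1$.

The entries of $Y$ are quotients of exponential sums in $s$. Choose a real $s_*$ at which one term of a common denominator exceeds the sum of the others in absolute value. Then $Y$ is bounded on $s_*+\sqrt{-1}\,\mathbb R^n$. Averaging (7) over large cubes in this space removes the divergence, leaving $4\kappa mn=-k$. ■

**Proposition 8** *Suppose a finite family with $d\ge2$ has constant curvature $\kappa$. Then one of the following holds.*

1. *$\kappa=1/(4N)$ and $Z=P^N$, where $P$ is a spanning exponential sum with real coefficients, positive on $\mathbb R^d$.*
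2. *$\kappa=0$ and, up to an affine function, $\psi=\sum_{j=1}^n\log f_j(\alpha_j\cdot\theta)$. The real vectors $\alpha_j$ are pairwise nonparallel and span $\mathbb R^d$, and each $f_j$ defines a one-parameter finite family.*

**Proof** Choose $H$ with $\dim V(H)$ least. The limit (6) has constant curvature $\kappa$.

Suppose $V(H)=0$. Then $\kappa=1/(4N)$, where $N$ is the multiplicity of $H$. By Lemma 7 every component has $V=0$, so by (6) every component has multiplicity $N$. Hence $Z=P^N$ for an entire function $P$ that is positive on $\mathbb R^d$.

That $P$ is an exponential sum is a fact of the type studied by Ritt (1929), and has a short proof here. Near a real point $\theta_*$ where a vertex term of $Z$ dominates, the binomial theorem expands $P$ in an absolutely convergent series of exponentials with a locally finite set of frequencies. Along $\theta_*+\sqrt{-1}\,\mathbb R^d$, it is thus the Fourier transform of a finite discrete measure. Since $|P(\theta)|\le Ce^{C|\operatorname{Re}\theta|}$, the Paley–Wiener–Schwartz theorem shows that this measure has compact support. The series is therefore finite.

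Suppose instead that $V(H)\neq0$. A nontrivial product of constant curvature is flat, so $\kappa=0$ and the first factor of (6) has dimension one. By minimality, every component is a hyperplane $\alpha_j\cdot\theta=c$. Lemma 4 shows that only finitely many directions $\alpha_j$ occur and that they are real. Hadamard's factorization on lines gives

$$\partial^2\psi=\sum_jI_j(\alpha_j\cdot\theta)\,\alpha_j\alpha_j^\top,\qquad I_j(t)=-\sum_c(t-c)^{-2},$$

where the hyperplanes are counted with multiplicity.

The numbers $c$ are zeros of the restriction of $Z$ to a line with real direction. They therefore lie in a vertical strip and satisfy $\sum|c|^{-2}<\infty$. It follows that $I_j(t)\to0$ as $t\to\pm\infty$. Now translate $\theta$ to infinity along a generic real $w\perp\alpha_j$. The Hessian tends to $I_j\alpha_j\alpha_j^\top$. It also tends to the Hessian of the logarithm of the sum of the $w$-highest terms of $Z$. Hence $I_j=(\log f_j)''$ for a one-parameter finite family $f_j$. ■

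## 5 Flat Hessian Metrics

Both alternatives in Proposition 8 produce a flat function: $e^{\theta_0}P$ in the first, by (2), and $\psi$ in the second. We identify them by their behavior at real infinity.

### 5.1 Two Limiting Equations

**Lemma 9** *Suppose $f(\theta',s)=f_0(\theta')+e^s\chi(\theta')+o(e^s)$ as $s\to-\infty$, with the same estimate for derivatives of the remainder. Where $\partial^2f_0$ is invertible and $\chi\neq0$, the product of $f$ converges to a product determined by $f_0$ and $\chi$. If $f$ is flat, then $f_0$ is flat and $\log\chi$ is affine.*

**Proof** In the linear system for $W=X\circ Y$, divide the $s$ equation by $e^s$. The system converges, with its derivatives, to the invertible triangular system

$$\partial^2f_0(W',\cdot)=\partial^3f_0(X',Y',\cdot),\qquad \partial_W(e^s\chi)=\partial_X\partial_Y(e^s\chi),$$

where primes denote $\theta'$ components. The limit product does not depend on $s$, and its $\theta'$ part is the product of $f_0$. Associativity therefore passes to $f_0$.

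Moreover, $X\circ\partial_s=\big(\partial_X\log(e^s\chi)\big)\partial_s$ in the limit. Flatness gives $\partial_Y(X\circ\partial_s)=\partial_s(X\circ Y)=0$, so $\log\chi$ is affine. ■

**Lemma 10** *Let $f$ and $\tilde f$ be flat. Suppose that along $\theta+\tau w$, as $\tau\to\infty$, both products converge to the same diagonal product $e_i\circ e_j=\delta_{ij}\gamma_i(\theta)e_i$ in a fixed basis. Suppose also that a $\tau$-dependent multiple of $(f-\tilde f)(\theta+\tau w)$ converges, with its derivatives, to $\phi(\theta)$. Then for $i\ne j$,*

$$\gamma_j\phi_{iij}+\gamma_i\phi_{ijj}-\gamma_i\gamma_j\phi_{ij}=0.\tag{8}$$

**Proof** Let $h=f-\tilde f$, and write $\tilde g$ and $*$ for the metric and product of $\tilde f$. Expanding the definitions gives

$$\begin{aligned}&g(X\circ Y,U\circ W)-\tilde g(X*Y,U*W)\\&\qquad=\partial^3h(X,Y,U\circ W)+\partial^3h(U,W,X*Y)-\partial^2h(X*Y,U\circ W).\end{aligned}$$

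By flatness, the left side has the same value at $(e_i,e_i,e_j,e_j)$ as at $(e_i,e_j,e_i,e_j)$. Rescale and take the limit on the right side. The first value becomes the left side of (8), and the second becomes zero. ■

### 5.2 Sums of Functions of One Variable

**Proposition 11** *If a function $\psi$ of the form in the second case of Proposition 8 is flat, then $n=d$.*

**Proof** We induct on $d$, the case $d=1$ being trivial. Choose a hyperplane spanned by some of the $\alpha_j$, with normal $w$. Let $\psi_0$ be the sum of the terms whose directions lie in this hyperplane. Along $\theta+\tau w$, each remaining term is an affine function plus

$$c_je^{b_j\cdot(\theta+\tau w)}(1+o(1)),\qquad c_j>0,\quad b_j\parallel\alpha_j,\quad b_j\cdot w<0.$$

We discard the affine functions.

Lemma 9 shows that $\psi_0$ is flat and that just one $b_j$ maximizes $b_j\cdot w$. By induction, $\psi_0$ has $d-1$ terms. Relabel and choose coordinates so that $\psi_0=\sum_{i<d}\log f_i(\theta_i)$ and the maximizing term has $b_d\cdot\theta=s$.

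Suppose $n>d$, and let $\tilde\psi$ be the sum of the first $d$ terms. It is flat. By Lemma 9, the products of $\psi$ and $\tilde\psi$ have the same limit. This limit is diagonal, with $\gamma_d=1$ and $\gamma_i=I_i'/I_i$ for $i<d$, where $I_i=(\log f_i)''$.

The leading part of $\psi-\tilde\psi$ is $e^{hs}\chi(\theta_1,\dots,\theta_{d-1})$, where $h>1$ and $\chi$ is an exponential sum with positive coefficients. Equation (8) with $j=d$ becomes

$$\chi_{ii}+(h-1)\frac{I_i'}{I_i}\chi_i=0.$$

Along each line in direction $e_i$, we thus have $\chi_i=KI_i^{1-h}$ for a constant $K$. Since $I_i\to0$ at both ends of the line, $K\ne0$ would make $\chi$ negative at one end. Therefore $\chi$ is constant. This makes another $b_j$ parallel to $b_d$, a contradiction. ■

### 5.3 Flat Exponential Sums

Call $F=e^{\theta_0}P$ *admissible* if $P$ is a spanning sum with real coefficients, $P>0$ on $\mathbb R^d$, and some power $P^N$ has positive coefficients. By (2), $\partial^2F$ is then positive definite.

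We regard the frequencies $A$ as lying in $\{1\}\times\mathbb R^d$, so that each $w\in\mathbb R^{d+1}$ is an affine height function on $\mathcal K=\operatorname{conv}A$. The *walls* are the hyperplanes $(a-a')^\perp$. For $w$ on no wall, let $T(w)$ be the greedy basis. Formula (4) gives

$$X\circ Y=\sum_T\pi_T(\theta)\,X\circ_TY,\tag{9}$$

where $\circ_T$ is coordinatewise multiplication in the coordinates $a\cdot\theta$, $a\in T$. In the limit along $\theta+\tau w$, only the maximal bases for $w$ remain in (9).

**Proposition 12** *If an admissible $F$ is flat, then $A$ is a join.*

**Proof** We induct on $d$. There is nothing to prove for $d\le1$.

*Step 1: facets.* The terms on a facet $\Phi$ of $\mathcal K$ form an admissible sum. Lemma 9 shows that it is flat, so $A\cap\Phi$ is a join. The same lemma shows that a unique point $b_\Phi\in A\setminus\Phi$ is nearest to the hyperplane of $\Phi$.

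*Step 2: walls.* Let $w$ lie on exactly one wall $\alpha^\perp$, and let $T,T'$ be the greedy bases on its two sides. We claim that if $T\neq T'$, then both have two points on some line parallel to $\alpha$, and they agree off that line.

Each level set of $w$ in $A$ lies on a line parallel to $\alpha$. The sums of the elements of the maximal bases therefore differ by multiples of $\alpha$, and the two extremes are attained only by $T$ and $T'$. So the limit of (9) along $w$ is a meromorphic function of $\alpha\cdot\theta$, with limits $\circ_T$ and $\circ_{T'}$ at the two ends.

For $X\perp\alpha$, flatness gives $\partial_W(X\circ Y)=\partial_X(W\circ Y)=0$ in this limit. Hence $X\circ_TY=X\circ_{T'}Y$ for all $Y$. Let $(e_b)_{b\in T}$ be dual to $T$. Taking $Y=e_b$ and pairing with $a\in T'\setminus T$ gives

$$(a\cdot e_b)\,\big((a-b)\cdot X\big)=0\qquad\text{for all }X\perp\alpha.$$

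At least two of the barycentric coordinates $a\cdot e_b$ are nonzero. So $T$ has two points on the line through $a$ parallel to $\alpha$. A basis can have two points on only one such line, and the claim follows.

*Step 3: vertices.* Fix a vertex $a$ of $\mathcal K$. As generic $w$ ranges over the open convex cone in which $a$ is highest, Step 2 shows that the affine hull $H_a$ of $T(w)\setminus\{a\}$ does not change.

Taking $w$ near a height function that exposes an edge at $a$, we see that $H_a$ contains the point of $A$ next to $a$ on that edge. Thus $H_a\cap\mathcal K$ is the convex hull of these neighbors. Doing the same with a facet gives

$$b_\Phi\in H_a\qquad\text{whenever }a\in\Phi.\tag{10}$$

The height function equal to $0$ at $a$ and $-1$ on $H_a$ lies in the open cone. Since a greedy basis contains the two highest points, no point of $A$ lies strictly between these two levels.

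Let $F_a$ be the sum of the terms on $H_a$. The second level of $F^N$ is $N(c_ae^{a\cdot\theta})^{N-1}F_a$, and $c_a>0$, so $F_a$ has positive coefficients. Along this height function, (9) tends to the direct sum of a one-dimensional product and the product of $F_a$. Hence $F_a$ is flat, and $A\cap H_a$ is a join by induction.

*Step 4: the case $d=2$.* We first show that $\mathcal K$ is a triangle. At each real point, $\circ$ is commutative and associative, has unit $\partial_{\theta_0}$, and acts by self-adjoint operators. The algebra is therefore isomorphic to $\mathbb R^3$. Its three characters $\eta_1,\eta_2,\eta_3$ are linearly independent one-forms, and can be labeled smoothly on all of $\mathbb R^3$.

These forms are closed. Indeed, differentiate $\eta_i(X\circ Y)=\eta_i(X)\eta_i(Y)$ in direction $W$, and then set $X$ equal to the idempotent $e_i$ dual to $\eta_i$. Checking on each idempotent $Y$ gives

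$$(\partial_W\eta_i)(Y)=\eta_i\big((\partial_WC)(e_i,Y)\big),$$

which is symmetric in $W$ and $Y$. So $\eta_i=dU_i$ for a map $U:\mathbb R^3\to\mathbb R^3$, the map of canonical coordinates.

Next, $DU$ has bounded inverse. The product does not depend on $\theta_0$, so consider a sequence tending to infinity in the remaining plane. After passing to a subsequence, either its distance from every wall diverges, or it has the form $\theta_k+\tau_kw$ with $\theta_k$ convergent and $w$ on a wall.

In the first case, and also when the greedy basis does not change across the wall, (9) tends along a subsequence to some $\circ_T$. Otherwise Step 2 supplies a line $L$ and a common third basis point $b$. If $b$ is lower than $L$, then $L$ supports an edge and $b$ is the point given by Step 1. If $b$ is higher, then it is a vertex and $L=H_b$. Either way, the terms on $L$ form an admissible sum, and the limit is the direct sum of its product with $\mathbb R$.

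Every limit algebra is thus isomorphic to $\mathbb R^3$. Characters depend continuously on such algebras, so compactness bounds $(DU)^{-1}$. By Hadamard's global inverse theorem, $U$ is a diffeomorphism with Lipschitz inverse.

For an edge $E$, let $w_E$ equal $0$ on $E$ and $-1$ at $b_E$. Along $\tau w_E$, the characters converge to $b_E$ and two points on the line of $E$. Consequently $U(\tau w_E)/\tau$ tends to the negative of a standard basis vector. Since $U^{-1}$ is Lipschitz, distinct edges give distinct limits. There are therefore only three edges.

Let the vertices be $a_1,a_2,a_3$. Suppose $A$ had points $p$ and $q$ in the interiors of $a_1a_2$ and $a_1a_3$. Then $H_{a_1}\cap\mathcal K$ would lie in the triangle $a_1pq$, and $H_{a_2}\cap\mathcal K$ in the triangle $pa_2a_3$. These triangles meet only at $p$, contradicting (10) for the edge $a_1a_2$.

So at most one edge has interior points. There is then a vertex $a$ whose two edges have none, and $H_a$ is the line of the opposite edge. By Step 3, all of $A\setminus\{a\}$ lies on that edge. Thus $A$ is a join.

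*Step 5: the case $d\ge3$.* Fix a facet $\Phi$ and a vertex $a\in\Phi$, and put $b=b_\Phi$. By (10), $b$ belongs to the join $A\cap H_a$, which has dimension at least two. So $b$ lies on the relative boundary of $H_a\cap\mathcal K$, and hence on a facet of $\mathcal K$. By Step 1, it lies on an edge $E$.

Consider any join $A'$ with $(A\cap\Phi)\cup\{b\}\subset A'\subsetneq A$. The sum of the terms of $F$ over $A'$ is flat, because by (2) its metric is a product of flat metrics of dimension at most two. For generic $w$ near the outer normal of $\Phi$, the sets $A$ and $A'$ have the same greedy basis $T$. It consists of $b$ and a greedy basis of $A\cap\Phi$.

Let $z$ be the highest point of $A\setminus A'$, with barycentric coordinates $z_i$ relative to $T$. Lemma 10, with $\phi=e^{z\cdot\theta}$ and all $\gamma_i=1$, gives

$$z_iz_j(z_i+z_j-1)=0\qquad(i\neq j).$$

Since $\sum_iz_i=1$, at most two coordinates are nonzero. As $z$ is farther from $\Phi$ than $b$ is, the point $b$ lies strictly between $z$ and some $x\in T\cap\Phi$. Because $E$ is a face, it follows that $z\in E$ and that $x$ is the endpoint of $E$ in $\Phi$.

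If $A=(A\cap\Phi)\cup\{b\}$, we are done. Otherwise, take this set as $A'$. The vertex $x$ then belongs to every greedy basis of $A\cap\Phi$. An endpoint of a block with three or more points is omitted from some greedy basis, so we may treat $x$ as a singleton block. It follows that $A\cap(\Phi\cup E)$ is a join. Were it a proper subset of $A$, using it as $A'$ would produce a point $z\in E$ outside it, which is impossible. ■

## 6 Proof of the Classification

**Proof of Theorem 2** Statement 3 implies statement 2 by Section 3.1, and statement 2 implies statement 1.

Assume statement 2 and apply Proposition 8. If $\kappa=0$, Proposition 11 gives a product of one-parameter families. Otherwise $Z=P^N$, and $e^{\theta_0}P$ is admissible and flat. By Proposition 12 its frequencies form a join.

It remains to check that the coefficients of $P$ are positive. Write $P=P_0+\dots+P_k$ by blocks; here $k\ge1$ because $d\geq2$. The blocks are affinely independent. So if $c_ae^{a\cdot\theta}$ is a vertex term outside block $i$, then the terms of $N(c_ae^{a\cdot\theta})^{N-1}P_i$ are terms of $Z$. Since $c_a>0$, the coefficients of $P_i$ are positive. This proves statement 3.

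Finally, assume statement 1. The identities (3) continue analytically and pass to the model of Theorem 6. If the model has at least two factors, take unit vectors $v_1,v_2$ in different factors. Evaluating (3) at $v_1$, $v_2$ and $(v_1+v_2)/\sqrt2$ gives $k_2=k_2/2$, so the model is flat. In every case the model has a constant curvature $\kappa$, and therefore $k_1=(d-1)\kappa$ and $k_2=(d-1)\kappa^2$. At a real point and for a unit vector $v$, it follows that $\operatorname{tr}(J_v-\kappa)^2=0$ on $v^\perp$. This is statement 2. ■

**Proof of Theorem 1** Statement 4 implies statement 1 by Section 3.1, and statement 1 implies statement 2. If $|\nabla R|^2$ is constant, it vanishes by Theorem 6, which gives statement 3.

Assume statement 3. Every polynomial invariant of $R$ is constant, and so agrees with its value on the model. Polynomial invariants separate the orbits of the compact group $O(d)$. Hence $R$ is, at each point, the curvature tensor of a product of spheres and lines. If $d=1$ or the curvature is constant, statement 4 is immediate or follows from Theorem 2.

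Otherwise there is a spherical factor $\mathcal T$, of dimension at least two, with nonzero orthogonal complement $\mathcal V$. Both extend to parallel distributions on the simply connected space $\mathbb R^d$. We show that they are constant in the coordinates $\theta$.

For $v\in\mathcal V$ and $u,u'\in\mathcal T$, we have $R(v,u)=0$. By (1), $C_v$ commutes with $C_u$, and therefore with $R(u,u')$. The images of the latter operators span $\mathcal T$. So $C_v$ preserves $\mathcal T$ and, being self-adjoint, also $\mathcal V$. Since $\partial_v=\nabla_v-\frac12C_v$, both subspaces are constant along each leaf of $\mathcal V$. The leaves are thus open pieces of affine subspaces.

Fix $\theta$ and $u\in\mathcal T(\theta)$. By orthogonality, $\partial_u\psi$ has a constant value $\mu$ on the leaf through $\theta$. The exponential sum $\partial_uZ-\mu Z$ vanishes on this leaf. By $(*)$ it vanishes on $\theta+V_\Pi$, where $\Pi=\Pi(\mathcal V(\theta))$. Differentiating gives $g(u,V_\Pi)=0$. As $u$ was arbitrary, $\mathcal V(\theta)$ is exactly the set of real vectors in $V_\Pi$. There are finitely many such spaces, so $\mathcal V$ is constant by continuity.

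For a constant field $v\in\mathcal V$, we now have $C_Xv=2\nabla_Xv\in\mathcal V$ for every $X$. Thus each $C_X$ preserves $\mathcal V$ and $\mathcal T$, and $\mathcal T$ is constant as well. In coordinates adapted to these two subspaces, the mixed derivatives of $\psi$ vanish, so $Z=Z_1Z_2$. Each factor is proportional to a restriction of $Z$, and is a locally symmetric finite family of lower dimension. Induction gives statement 4. ■

## 7 Discussion and Conclusion

The classification marks how far the symmetry behind the multinomial diffusion kernel extends among log-linear models. It extends to repeated joins, whose blocks may carry arbitrary one-parameter finite families, and to products of these. Every other finite family has geometry that varies from point to point, and its parametrix cannot be expressed through geodesic distance alone.

Our statements about kernels concern the local parametrix. They do not assert that a truncated parametrix is positive definite, and they do not exclude explicit formulas that arise for reasons other than homogeneity. Finiteness of the sample space cannot simply be dropped, as the hyperbolic geometry of the normal family shows. We leave open whether bounded sufficient statistics are enough, and whether constant scalar curvature alone forces a finite family to be a product of repeated joins.
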